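# Condensation of the roots of real random polynomials: a criterion for arbitrary variances and a corrected phase diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number $N_n$ of real roots of $\sum_{k\le n}\sigma_k\xi_kx^k$, where the $\xi_k$ are i.i.d. with mean zero, variance one and no atom at $0$. For Gaussian $\xi_k$ and $\sigma_k^2=e^{-k^\alpha}$, Schehr and Majumdar described three phases of $\mathbb EN_n$. We determine these phases for all such laws. For $0<\alpha<1$ we prove $\mathbb EN_n\sim\frac{1-\alpha}{\pi}\log n$, which corrects their value $\frac2\pi\log n$. For $0<\alpha<1$ and $1<\alpha<2$ we find the variance and prove a central limit theorem. At $\alpha=2$ we prove a strong law and a possibly degenerate central limit theorem. For $\alpha>2$ we find the order of growth of the mean number of non-real roots. We then allow arbitrary $\sigma_k>0$, assuming also $\mathbb E|\log|\xi_0||<\infty$. On average, a positive fraction of the roots is real if and only if the Newton polygon of $(\sigma_k)$ bends by an amount bounded below at a positive fraction of the indices.

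## 1. Introduction

The real roots of random polynomials have been studied since Bloch and Pólya [2]. Let $N_n$ be the number of real roots, with multiplicity, of
$$P_n(x)=\sum_{k=0}^n\sigma_k\xi_kx^k,\qquad \sigma_k>0 .$$
Throughout, the $\xi_k$ are independent copies of a real variable $\xi$ with
$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=1,\qquad \mathbb P(\xi=0)=0. \tag{1}$$

For $\sigma_k=1$ and Gaussian $\xi$, Kac [8] found $\mathbb EN_n\sim\frac2\pi\log n$. Maslova [10] obtained the variance and a central limit theorem, and weights of polynomial growth are treated in [3, 15]. Weyl polynomials, with $\sigma_k^2=1/k!$, have about $\frac2\pi\sqrt n$ real roots. Their central limit theorem is due to Do and Vu [4] for Gaussian $\xi$, and to Aguirre and Nguyen [1] for a class of other laws. At the opposite extreme, Littlewood and Offord [9] gave rapidly decaying weights for which all roots are real.

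Schehr and Majumdar [17] speak of *condensation* when a positive fraction of the roots is real, and they ask which polynomials condense. They study Gaussian $\xi$ with $\sigma_k^2=e^{-k^\alpha}$. A saddle point analysis leads them to the asymptotic means $\frac2\pi\log n$ for $\alpha<1$, $\frac2\pi\sqrt{(\alpha-1)/\alpha}\,n^{\alpha/2}$ for $1<\alpha<2$, and $n$ for $\alpha>2$.

Kabluchko and Zaporozhets [7] later found the global distribution of the complex roots for weights of this type. Michelen and O'Rourke [12] constructed other weights that give $n^{a+o(1)}$ real roots for any $a\in(0,1)$. Under a symmetry assumption, Söze [18] bounded $N_n$, with high probability, by $C\log^3n$ times the number of vertices of the Newton polygon of $P_n$. That bound cannot detect the transition at $\alpha=2$, since for random signs every index is a vertex once $\alpha>1$.

Our first result gives the phase diagram under (1) alone, and goes beyond the mean. The omitted values $\alpha=0,1$ give Kac polynomials, up to a rescaling of $x$.

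**Theorem 1.** *Assume (1), and let $\sigma_k^2=e^{-k^\alpha}$.*

*(a) If $0<\alpha<1$, then*
$$\mathbb EN_n\sim\frac{1-\alpha}{\pi}\log n,\qquad \operatorname{Var}N_n\sim\frac{2(1-\alpha)}{\pi}\Big(1-\frac2\pi\Big)\log n,$$
*and $(N_n-\mathbb EN_n)/\sqrt{\operatorname{Var}N_n}\Rightarrow\mathcal N(0,1)$.*

*(b) If $1<\alpha<2$, then, with the constant $K=0.18198\ldots$ of [4],*
$$\mathbb EN_n\sim\frac2\pi\sqrt{\frac{\alpha-1}{\alpha}}\,n^{\alpha/2},\qquad \operatorname{Var}N_n\sim2K\sqrt{\frac{\alpha-1}{\alpha}}\,n^{\alpha/2}.$$
*The same central limit theorem holds, and $N_n/\mathbb EN_n\to1$ almost surely.*

*(c) If $\alpha>2$, then $N_n/n\to1$ almost surely, and*
$$1+n-\mathbb EN_n\asymp1+\sum_{k=1}^n\mathbb P\big(|\xi|\le e^{-k^{\alpha-2}}\big).$$
*Thus $n-\mathbb EN_n$ is bounded if and only if $\mathbb E(\log_-|\xi|)^{1/(\alpha-2)}<\infty$. In that case $\sup_n(n-N_n)$ has moments of all orders.*

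*(d) Let $\alpha=2$, or more generally $\sigma_k^2=e^{-\mu k^2}$ with $\mu>0$. There are $\Phi\in(0,1]$ and $v\ge0$, depending on $\mu$ and the law of $\xi$, such that $N_n/n\to\Phi$ almost surely, $\operatorname{Var}N_n/n\to v$, and $(N_n-\mathbb EN_n)/\sqrt n\Rightarrow\mathcal N(0,v)$.*

Part (a) shows that the first formula of [17] fails for every $0<\alpha<1$, even for Gaussian $\xi$. Section 3 explains why.

Our second result answers the question of [17] for arbitrary weights, which may depend on $n$. Let $h$ be the least concave majorant of $k\mapsto\log\sigma_k$ on $[0,n]$. This is the Newton polygon of the weights. Put
$$\tau_k=h(k-1)-h(k),\qquad \kappa_k=\tau_{k+1}-\tau_k\ge0,\qquad L_n=1+\sum_{k=1}^{n-1}\min(\kappa_k,1). \tag{2}$$

**Theorem 2.** *Assume (1) and $\mathbb E|\log|\xi||<\infty$. There are $c,C>0$, depending only on the law of $\xi$, such that for all $n\ge1$ and all positive weights,*
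$$cL_n\le\mathbb EN_n\le C\sqrt{nL_n}\,\log(en/L_n). \tag{3}$$
*In particular, $\liminf\mathbb EN_n/n>0$ if and only if $\liminf L_n/n>0$, and $\mathbb EN_n=o(n)$ if and only if $L_n=o(n)$. If $\xi$ has a bounded density, the logarithm in (3) can be omitted. If $\sum_{k=1}^{n-1}e^{-\kappa_k}=o(n)$, then $\mathbb EN_n\sim n$.*

In Theorem 1(b) one has $L_n\asymp n^{\alpha-1}$, so the order $\sqrt{nL_n}$ is attained.

Section 2 sets up the common tools. Sections 3 to 6 prove the four parts of Theorem 1. Section 7 proves Theorem 2, and Section 8 concludes. The Appendix contains an estimate used in Section 7.

## 2. General framework

Constants $c,C>0$ may depend on the law of $\xi$ and on fixed parameters, but never on $n$. We write $X=O_*(a)$ if $\|X\|_{L^p}\le C_pa$ for every $p<\infty$.

**A change of variable.** Write $\sigma_k=e^{-V(k)}$ and $f^\pm(t)=P_n(\pm e^t)$. Almost surely, $N_n$ is the total number of real zeros of $f^+$ and $f^-$. We drop the sign when it plays no role. A *piece* of $f$ is obtained by an increasing change of variable $t=t(z)$ and multiplication by a nonvanishing deterministic factor.

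Let $\Omega$ be the complex $\frac12$-neighbourhood of $[0,1]$. For $F$ analytic on $\Omega$ and real on the real axis, let $\|F\|$ be the supremum of $|F|$ on the $\frac14$-neighbourhood of $[0,1]$. Let $Z(F)$ count the zeros in $[0,1)$, and put
$$\omega(F)=\min\Big\{|F(0)|,\ |F(1)|,\ \min_{[0,1]}(|F|+|F'|)\Big\}.$$
Jensen's formula, after a conformal map, gives
$$Z(F)\le C\log\big(\|F\|/|F(0)|\big). \tag{4}$$
Moreover,
$$\|F-G\|<c\,\omega(F)\quad\Longrightarrow\quad Z(F)=Z(G), \tag{5}$$
because along the segment from $F$ to $G$ the zeros in $[0,1]$ stay simple and avoid the endpoints. For $F=\sum\xi_k\varphi_k$, the mean value inequality gives $\mathbb E\|F\|^2\le C\sup_\Omega\sum|\varphi_k|^2$.

**Small values.** We use Esseen's inequality,
$$\sup_a\mathbb P(|X-a|\le\epsilon)\le C\epsilon\int_{|u|\le1/\epsilon}|\mathbb Ee^{iuX}|\,du,$$
together with the bound $|\mathbb Ee^{iu\xi}|\le e^{-u^2/4}$, valid on some interval $|u|\le u_0$.

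We also use a standard two-point decomposition. Fix $0<d_1<d_2$ with $\mathbb P(d_1\le|\xi_0-\xi_1|\le d_2)>0$. Generate each $\xi_k$ by drawing two independent copies of $\xi$ and choosing one with a fair coin. Call $k$ *free* if the distance between the copies lies in $[d_1,d_2]$. Among $m$ given indices, the number $\nu$ of free ones satisfies $\mathbb E2^{-\nu}=q^m$, for a fixed $q<1$.

If $|c_j|\ge R|c_{j+1}|>0$ for a large constant $R$, then different outcomes of the free coins give values of $\sum_{j=1}^m c_j\xi_j$ at least $d_1|c_m|/2$ apart. Hence
$$\sup_a\mathbb P\Big(\Big|\sum_{j=1}^mc_j\xi_j-a\Big|\le d_1|c_m|/5\Big)\le q^m. \tag{6}$$

The next lemma controls the very small and the very large roots.

**Lemma 1.** *Let $b_0=1$, $b_j\ge e^{-Cj^2}$, $\beta=\sum_{j\le n}b_j$ and $w\ge1$. The number of real roots of $Q=\sum_{j\le n}\xi_jb_jx^j$ in $|x|\le e^{-1/w}$ is $O_*(w\log(2w\beta))$.*

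*Proof.* The first index $J$ with $|\xi_J|\ge\frac12$ has a geometric tail. If $J>n$, the count is at most $J$. Otherwise put $S=\sum|\xi_j|b_j$. The polynomial $Q^{(J)}/J!$ has modulus at least $b_J/2$ at $0$, and at most $S(4w)^J$ on $|x|=e^{-1/(2w)}$. By Rolle's theorem and Jensen's formula, the count is at most $J+2w\log(2S(4w)^J/b_J)$. Since $\mathbb ES\le\beta$, the claim follows. ∎

**Windows.** Put $\gamma=\min(\alpha,1)/2$. We call $F=\sum\xi_k\varphi_k$ a *window of width* $w\ge1$ if two conditions hold. First, $\sum|\varphi_k|^2\le C$ on $\Omega$. Second, for each $z\in[0,1]$ the numbers $|\varphi_k(z)|$ include a run $b_0,\dots,b_J$, with $J=\lfloor w^{1+\gamma}\rfloor$, such that
$$b_0\asymp w^{-1/2},\qquad c/w\le\log(b_j/b_{j+1})\le C(w+j)/w^2. \tag{7}$$

**Lemma 2.** *For a window of width $w$, and for $z\in[0,1]$ and $\epsilon,s>0$,*
$$\mathbb P(|F(z)|\le\epsilon)\le C\epsilon+\varepsilon_w,\qquad \mathbb P(Z(F)>s)\le Ce^{-cs}+\varepsilon_w,\qquad \mathbb P(\omega(F)\le\epsilon)\le C\epsilon^{1/4}+\varepsilon_w,$$
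*where $\varepsilon_w=Ce^{-cw^\gamma}$.*

*Proof.* We may assume that $w$ is large. For $|u|\le u_0/b_0$, the first $\lfloor w\rfloor$ terms of the run give $|\mathbb Ee^{iuF(z)}|\le e^{-cu^2}$. For $u_0/b_0\le|u|\le u_0/(eb_J)$, at least $cw^{1-\gamma}\ge cw^\gamma$ terms satisfy $u_0/e\le|u|b_j\le u_0$, so $|\mathbb Ee^{iuF(z)}|\le e^{-cw^\gamma}$. Since $b_J\le Ce^{-cw^\gamma}$, Esseen's inequality and monotonicity in $\epsilon$ give the first bound. The second follows from (4).

Suppose that $\omega(F)\le\eta^4$ and $\|F\|\le1/\eta$, with $\eta<1$. By Taylor's formula, $|F|\le C\eta^3$ at some point of a grid of mesh $\asymp\eta^2$ containing $0$ and $1$. Thus
$$\mathbb P(\omega(F)\le\eta^4)\le C\eta^2+C\eta^{-2}(\eta^3+e^{-cw^\gamma}).$$
Take $\eta=\max(\epsilon^{1/4},e^{-cw^\gamma/3})$ and decrease $c$. ∎

**Adding the local counts.** We use approximation by variables with a finite range of dependence, an idea that goes back in this subject to Maslova [10].

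**Lemma 3.** *For each $n$, let $Z_1,\dots,Z_M$ be functions of independent random vectors $\mathcal B_1,\dots,\mathcal B_M$, called blocks, where $M=M_n\to\infty$. Suppose that:*

*(i) $Z_i=O_*(1)$, uniformly in $i$.*

*(ii) For $1\le r\le M$, the variable $Z_i$ equals a function of $(\mathcal B_j)_{|j-i|\le r}$ outside an event of probability at most $C_pr^{-p}$, for every $p$.*

*(iii) There is a stationary sequence $(Z_j^*)$ such that $(Z_i,\dots,Z_{i+r})\Rightarrow(Z^*_0,\dots,Z^*_r)$ for each fixed $r$ and every choice of $i=i_n\le M-r$.*

*Then $v=\lim_TT^{-1}\operatorname{Var}(Z_1^*+\dots+Z_T^*)$ exists, and $S=\sum Z_i$ satisfies*
$$\frac{\mathbb ES}{M}\to\mathbb EZ_0^*,\qquad \frac{\operatorname{Var}S}{M}\to v,\qquad S-\mathbb ES=O_*(\sqrt M),\qquad \frac{S-\mathbb ES}{\sqrt M}\Rightarrow\mathcal N(0,v).$$

*Proof.* Let $Z_i^{(r)}$ be the conditional mean of $Z_i$ given $(\mathcal B_j)_{|j-i|\le r}$, and let $Z_i^{(-1)}=\mathbb EZ_i$. Truncate the function in (ii) at $\pm r$. By (i), (ii) and Hölder's inequality, the result differs from $Z_i$ by $O_*(r^{-4})$. Conditional expectation is a contraction, so $Z_i-Z_i^{(r)}=O_*(r^{-4})$.

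The variables $Z_i^{(r)}-Z_i^{(r-1)}$ are centred, and are independent within each residue class of $i$ modulo $2r+1$. By the Marcinkiewicz–Zygmund inequality, their sum over $i$ is $O_*((r+1)^{-3}\sqrt M)$. Summing over $r$ gives the moment bound, and also
$$S-\sum_iZ_i^{(r)}=O_*(r^{-2}\sqrt M). \tag{8}$$

The same approximation gives $|\operatorname{Cov}(Z_i,Z_j)|\le C(1+|i-j|)^{-4}$. By (i) and (iii), the means and the covariances at each fixed lag converge, uniformly in $i$. This gives the existence of $v$ and the first two limits.

For fixed $r$, apply the central limit theorem for $2r$-dependent arrays with bounded moments. It shows that $M^{-1/2}\sum_i(Z_i^{(r)}-\mathbb EZ_i)$ has vanishing Lévy distance from the centred normal law of the same variance. Now let $r\to\infty$ in (8). ∎

Call a window *wide* if $w\ge\exp((\log n)^{1/3})$. Then $\varepsilon_w$ is smaller than every power of $1/n$. Since a piece of $f$ has at most $n$ zeros, a piece that is a wide window has $Z=O_*(1)$.

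In Sections 3 and 4 we take $Z_i=Z(F_i^+)+Z(F_i^-)$ for $M\le n$ consecutive such pieces, so (i) holds. By Lemma 2 and (5), condition (ii) holds provided that the terms of $F_i^\pm$ outside the blocks $|j-i|\le r$ satisfy
$$\sum|\varphi_k|^2\le Ce^{-cr}\quad\text{on }\Omega. \tag{9}$$

For (iii) we argue as in [6]. Suppose that the individual $\varphi_k$ tend uniformly to $0$, that $\sum|\varphi_k|^2$ is locally bounded near the real axis, and that the covariances converge. By the theorems of Lindeberg and Montel, $(F_i^+,F_i^-)$ then converges in law, locally uniformly, to a pair of Gaussian analytic functions. Our limits are nonvanishing multiples of stationary processes. Almost surely their real zeros are simple (Bulinskaya's lemma) and are not integers. Hence (5) gives (iii).

Two stationary processes occur. The mean and the asymptotic variance of their number of zeros, per unit length, are known:

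| Covariance | Mean | Variance | Reference |
|---|---|---|---|
| $\operatorname{sech}(z/2)$ | $\frac1{2\pi}$ | $\frac1\pi(1-\frac2\pi)$ | [11, Corollary 2.3], with $x=\tanh(z/2)$ |
| $e^{-z^2/2}$ | $\frac1\pi$ | $K$ | [4, Theorem 6] |

## 3. The case $0<\alpha<1$

Here $V(k)=k^\alpha/2$. Put $\theta=V(n)/n$. The terms $k=0$ and $k=n$ of $f(t)$ have equal variance at $t=\theta$. The computation in [17] linearizes $V$ at $k=n$, which places the roots near $t=\alpha\theta$. At that point, however, the terms with $k$ near $n$ are exponentially smaller than the constant term. We show that only the range $\theta\ll t\ll1$ contributes to leading order.

Put $U_j=V(n)-V(n-j)$, so that $0\le U_j\le j\theta$ by concavity. Then
$$f^\pm(t)=e^{n(t-\theta)}g^\pm(t),\qquad g^\pm(t)=\sum_{j=0}^n(\pm1)^{n-j}\xi_{n-j}e^{U_j-jt}.$$
Since $2^{\alpha-1}<1$ and $\alpha2^{1-\alpha}<1$, we can fix $\delta>0$ such that
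$$(1+4\delta)k\theta\le V(k),\qquad 0\le U_j-U_{j-1}\le(1-4\delta)\theta\qquad(1\le j,k\le n/2). \tag{10}$$

**The main range.** Let $I=\lfloor\log(1/(4\theta))\rfloor$. For $0\le i\le I$ and $w=e^i$, put $F_i^\pm(z)=w^{-1/2}g^\pm(e^z/w)$. On $\Omega$ we have $\operatorname{Re}e^z\ge\frac12$, so the $j$th coefficient has modulus at most $w^{-1/2}e^{-j/(4w)}$. By (10) and $w^{1+\gamma}=o(n)$, the terms $j=0,1,\dots$ form a run (7). Thus $F_i^\pm$ is a window of width $w$.

Lemma 1, with $b_j=e^{U_j-j/(2w)}$ and with $2w$ in place of $w$, shows that $f$ has $O_*(w\log2w)$ zeros in $t\ge1/w$. In particular it has $O_*(1)$ zeros in $t\ge1$. Use this bound on the event $Z(F_i)>w^\gamma$, which has probability at most $Ce^{-cw^\gamma}$, and use Lemma 2 off that event. This gives $Z(F_i)=O_*(1)$ for all $0\le i\le I$.

Let $\ell=\lceil(\log n)^{1/3}\rceil$. The windows with $\ell\le i\le I-\ell$ are wide, and there are $M\sim(1-\alpha)\log n$ of them. Take the blocks $\{\xi_{n-j}:e^i\le j<e^{i+1}\}$, extending the first and last to include all remaining coefficients. The coefficient bound above gives (9).

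In this range $w\to\infty$ and $w\theta\to0$. By Riemann summation, for $z,z'$ in the strip $|\operatorname{Im}z|<\pi/2$,
$$\mathbb EF_i^\pm(z)F_i^\pm(z')\to\frac1{e^z+e^{z'}},\qquad \mathbb EF_i^+(z)F_i^-(z')\to0 .$$
In the second limit, the even and odd terms cancel. The normalized limiting covariance is $\operatorname{sech}((z-z')/2)$, and $F_{i+l}(z)=e^{-l/2}F_i(z-l)$. So Lemma 3 applies, with $\mathbb EZ_0^*=\frac1\pi$ and $v=\frac2\pi(1-\frac2\pi)$.

The other windows contribute $O_*(\ell)$, and $\ell=o(\sqrt M)$. Since $e^{-I}<11\theta$, it remains to show that $f$ has $O_*(1)$ zeros in $t\le11\theta$.

**The range $(1+\delta)\theta\le t\le11\theta$.** This is covered by boundedly many pieces $\theta^{1/2}g(t_0+\delta\theta z)$, with $t_0$ in the range. By $U_j\le j\theta$ and (10), each is a wide window of width $1/\theta$. They contribute $O_*(1)$.

**The range $t\le t_*:=(1-\delta)\theta$.** Let $A$ be the part of $f$ with $k\le n/2$. For $-1\le t\le\theta$, the exponents $kt-V(k)$ of $A$ start at $0$, move by steps of size at most $2$, and end below $-cn^\alpha$, by (10). Extracting a lacunary subsequence and using (6), we get
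$$\sup_a\mathbb P(|A(t)-a|\le e^{-s})\le Ce^{-cs}\qquad(0\le s\le cn^\alpha). \tag{11}$$
By independence, the same bound holds for $f(t)$.

On $\operatorname{Re}t\le t_*$, both $|f|$ and $|f'|$ are at most $S=\sum(1+k)|\xi_k|e^{-\delta V(k)}$, and $\mathbb ES\le C$. By Jensen's formula, the number of zeros in $[t_*-2^{-m},t_*-2^{-m-1}]$ is at most $\log_2(S/|f(t_*-2^{-m})|)$. It is also at most $n$, so (11) shows that it is $O_*(1)$, uniformly in $m\ge0$.

A zero in $[t_*-2^{-m},t_*]$ forces $|f(t_*)|\le2^{-m}S$. This has probability at most $Ce^{-cm}$ for $m\le cn^\alpha$. Sum over these $m$ using Hölder's inequality, and bound the count in the last remaining interval by $n$ times the indicator of that event. This gives $O_*(1)$ zeros in $[t_*-1,t_*]$. Lemma 1, with $b_k=e^{kt_*-V(k)}$ and $w=1$, handles $t\le t_*-1$.

**The range $|t-\theta|\le\delta\theta$.** Put $t=\theta(1+\delta z)$, regard all functions as functions of $z$, and write
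$$f=A+\theta^{-1/2}e^{\Lambda z}B,\qquad \Lambda=\delta n^\alpha/2 .$$
Here $B$ is the part of $\theta^{1/2}g$ with $j<n/2$. By (10), $A$ and $B$ have bounded second moments on $|z|\le3$, and $B$ is a window of width $1/\theta$. Let $1\le s\le n^{\alpha/3}$. By (11) and Lemma 2, outside an event of probability $Ce^{-cs}+Ce^{-n^c}$,
$$|A|,|B|\le e^s\ \text{ on }|z|\le2,\qquad |A|,|B|\ge e^{-s}\ \text{ at }z=0. \tag{12}$$
It suffices to show that (12) allows only $O(s)$ zeros of $f$ in $[-1,1]$.

Let $z_0$ maximize $|AB|e^{-8s|z|}$ on $|z|\le2$. Then $|z_0|\le\frac12$, $|AB(z_0)|\ge e^{-2s}$, and $|AB(z)|\le e^{8s|z-z_0|}|AB(z_0)|$. Cauchy's estimate gives $|AB|\ge\frac12|AB(z_0)|$ on $|z-z_0|\le c/s$. On that disc, $\log|A|$ and $\log|B|$ are harmonic and $O(s)$. Hence $|A'/A|+|B'/B|\le Cs^2=o(\Lambda)$ at $z_0$.

It follows that
$$W=AB+(AB'-A'B)/\Lambda$$
satisfies $|W(z_0)|\ge\frac12e^{-2s}$, while $|W|\le Ce^{2s}$ on $|z|\le\frac32$. By Jensen's formula, $W$ and $A$ have $O(s)$ zeros in $[-1,1]$.

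Finally, $f'A-fA'$ is a nonvanishing multiple of $W$. Apply Rolle's theorem to $f/A$ between the zeros of $A$. At a zero of $A$, the order of $W$ is at least that of $f$. So the number of zeros of $f$ is at most one more than the total for $W$ and $A$. This proves Theorem 1(a). ∎

## 4. The case $1<\alpha<2$

Put $w(y)=V''(y)^{-1/2}\asymp y^{1-\alpha/2}$ and
$$D(k,y)=V(k)-V(y)-V'(y)(k-y).$$
As $y\to\infty$, we have $D(y+uw(y),y)\to u^2/2$ locally uniformly in $u$. By convexity, for every fixed $b>0$ and all large $y$,
$$D(k,y)\ge b|k-y|/w(y)-C_b\qquad(k\ge0). \tag{13}$$

Define $y_i$ by $\sqrt{(\alpha-1)/\alpha}\,y_i^{\alpha/2}=i$, and put $w_i=w(y_i)$ and $t_i=V'(y_i)$. Direct computation, and convexity of $i\mapsto y_i$, give
$$t_{i+1}-t_i\sim\sqrt2/w_i,\qquad |y_j-y_i|\ge|j-i|\,y_i/i\ge c|j-i|w_i. \tag{14}$$
Let $I$ be the last index with $y_I\le n$. Let $\ell=\lceil n^\eta\rceil$, where $0<\eta<\min(\alpha/8,1-\alpha/2)$.

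**The main range.** For $\ell\le i\le I$, the zeros in $[t_i,t_{i+1})$ are counted by the piece
$$F_i^\pm(z)=w_i^{-1/2}\sum_{k=0}^n(\pm1)^k\xi_k\exp\big(-D(k,y_i)+(k-y_i)(t_{i+1}-t_i)z\big).$$
By (13), its $k$th coefficient is $O(w_i^{-1/2}e^{-|k-y_i|/w_i})$ on every compact set.

The indices $k=\lfloor y_i-w_i\rfloor-j$ form a run (7). Indeed $w_i^{3/2}=o(y_i)$, so for $t\in[t_i,t_{i+1}]$ the logarithmic ratio of consecutive terms is $t-V(k)+V(k-1)\asymp(w_i+j)/w_i^2$. Thus $F_i^\pm$ is a wide window.

Now restrict to $\ell\le i\le I-\ell$, which leaves $M\sim\sqrt{(\alpha-1)/\alpha}\,n^{\alpha/2}$ indices. Take the blocks $\{\xi_k:y_i\le k<y_{i+1}\}$, with the end blocks extended. Then (14) gives (9). It also gives $(n-y_i)/w_i\to\infty$, so
$$\mathbb EF_i^\pm(z)F_i^\pm(z')\to\int_{\mathbb R}e^{-u^2+\sqrt2u(z+z')}du=\sqrt\pi\,e^{(z+z')^2/2}.$$
The cross-covariance again tends to $0$. The normalized limit is $e^{-(z-z')^2/2}$. In the variable of $F_i$, the point $t_{i+l}$ is $z=l+o(1)$. So Lemma 3 applies, with $\mathbb EZ_0^*=2/\pi$ and $v=2K$.

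**The two ends.** The windows with $I-\ell<i\le I$ contribute $O_*(\ell)$. For $t\le t_\ell$, use Lemma 1 with $b_k=e^{k(t_\ell+1)-V(k)}$ and $w=1$. Here $\log\beta=O(y_\ell^\alpha)=O(\ell^2)$, so this range contributes $O_*(\ell^2)$.

For $t=V'(n)+\tau$ with $\tau\ge0$, the function $f$ is a nonvanishing multiple of
$$g(\tau)=\sum_{j=0}^n(\pm1)^j\xi_{n-j}e^{-D(n-j,n)-j\tau}.$$
For each $m\ge0$ with $w=2^{-m}w(n)\ge\ell$, the piece $w^{-1/2}g\big((1+z)/w-1/w(n)\big)$ is a wide window of width $w$. The bound on $\Omega$ follows from (13). The run starts at $j=\lceil w\rceil$, and its logarithmic ratios are comparable to $\tau+j/w(n)^2$.

These $O(\log n)$ windows cover $0\le\tau\le1/(2\ell)$. Since $0\le D(n-j,n)\le Cj^2$, Lemma 1 gives $O_*(\ell\log n)$ zeros for larger $\tau$.

The ends therefore contribute $O_*(\ell^2)$, and $\ell^2=o(\sqrt M)$. This proves the mean, the variance and the central limit theorem in Theorem 1(b). It also gives $N_n-\mathbb EN_n=O_*(n^{\alpha/4})$, so the Borel–Cantelli lemma yields almost sure convergence. ∎

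## 5. The case $\alpha>2$

We first quantify the dominant term argument of [9] and [17, Section 7], for arbitrary weights. Use the notation (2), and put $t_k=(\tau_k+\tau_{k+1})/2$. If $\kappa_k>0$, then $h(k)=\log\sigma_k$, and concavity gives
$$\sigma_je^{jt_k}\le\sigma_ke^{kt_k}e^{-|j-k|\kappa_k/2}. \tag{15}$$

Call $k\in\{1,\dots,n-1\}$ *dominant* if, at $|x|=e^{t_k}$, the $k$th term of $P_n$ has modulus greater than the sum of the moduli of the others. The indices $0$ and $n$ count as dominant, since their terms dominate near $0$ and near $\infty$. If $k-1$ and $k$ are both dominant, then $P_n(x)P_n(-x)$ changes sign between the corresponding radii. Hence $n-N_n$ is at most twice the number of non-dominant indices.

By (15), a non-dominant $k$ with $\kappa_k\ge1$ satisfies
$$|\xi_k|\le e^{-\kappa_k/4}\qquad\text{or}\qquad\sum_{j\ge0,\ j\ne k}|\xi_j|e^{-|j-k|\kappa_k/2}\ge e^{-\kappa_k/4}. \tag{16}$$
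The second event has probability at most $Ce^{-\kappa_k/4}$. Increasing $C$ to cover the indices with $\kappa_k<1$, we obtain
$$n-\mathbb EN_n\le2\sum_{k=1}^{n-1}\Big(\mathbb P(|\xi|\le e^{-\kappa_k/4})+Ce^{-\kappa_k/4}\Big). \tag{17}$$

Now let $V(k)=k^\alpha/2$ with $\alpha>2$. Then $\kappa_k\asymp k^{\alpha-2}$, and $\kappa_k$ does not depend on $n$. Put $X=(\log_-|\xi|)^{1/(\alpha-2)}$. For every fixed $b>0$,
$$1+\sum_{k=1}^n\mathbb P(|\xi|\le e^{-bk^{\alpha-2}})\asymp1+\mathbb E\min(n,X). \tag{18}$$
So (17) gives the upper bound in Theorem 1(c).

By Minkowski's inequality, the total number of $k\ge1$ satisfying the second condition in (16) is $O_*(1)$. By the strong law and $\mathbb P(\xi=0)=0$, those satisfying the first have density zero almost surely. Thus $N_n/n\to1$. If $\mathbb EX<\infty$, the first events are independent with summable probabilities. Their number then has all moments, and so does $\sup_n(n-N_n)$.

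For the lower bound, fix $a>0$ with $\mathbb P(a\le\xi\le2a)>0$. For large $k<n$, put $x=e^{t_k}u$. Then
$$\frac{P_n(x)}{\sigma_{k-1}x^{k-1}}=\xi_{k-1}+\xi_{k+1}u^2+e^{\kappa_k/2}\xi_ku+\rho(u),$$
where $\rho$ is independent of the three displayed coefficients. By (15), the supremum of $|\rho|$ on $\frac12\le|u|\le2$ has mean $O(e^{-\kappa_k/2})$.

With probability at least $c\,\mathbb P(|\xi|\le e^{-\kappa_k})$, this supremum is at most $a/10$, both $\xi_{k\pm1}$ lie in $[a,2a]$, and $|\xi_k|\le e^{-\kappa_k}$. On the circle of radius $\frac15$ about $i\sqrt{\xi_{k-1}/\xi_{k+1}}$ we then have $|\xi_{k-1}+\xi_{k+1}u^2|>a/5$. Rouché's theorem gives a non-real root with $\frac12<|u|<2$. The corresponding annuli in the $x$-plane are disjoint for large $k$. Summing over $k$ and using (18) completes the proof of Theorem 1(c). ∎

## 6. The special case $\alpha=2$

Let $V(k)=\mu k^2/2$ and $t=\mu(i+z)$. For $0\le i<n$, the pieces of $f^\pm$ are
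$$F_i^\pm(z)=\sum_{j=-i}^{n-i}(\pm1)^j\xi_{i+j}\phi_j(z),\qquad \phi_j(z)=e^{-\mu j^2/2+\mu jz}.$$
Only boundedly many terms are significant, so there is no Gaussian approximation. Since $\xi$ may be discrete, nearly double zeros require a different argument from Lemma 2.

**Lemma 4.** *Let $F=\sum\pm\xi_j\phi_j$, with fixed signs, where $j$ ranges over an interval of integers containing $[0,2r]$ or $[-2r,0]$. Then*
$$\mathbb P\big(\omega(F)\le e^{-3\mu r^2}\big)\le Ce^{-cr^{1/4}}.$$

*Proof.* We treat $[0,2r]$ with $r$ large. The other case is the same, with $-j$ in place of $j$. Applying (6) to the indices $C\le j\le c\sqrt s$ gives
$$\mathbb P(|F(z)|\le e^{-s})\le Ce^{-c\sqrt s}\qquad(z\in[0,1],\ s\le r^2). \tag{19}$$

Put $s=\sqrt r$. Call $F$ *bad* if $\|F\|+\|F'\|\le e^s$, $|F(0)|\ge e^{-s}$, and $|F|+|F'|\le e^{-3\mu r^2}$ somewhere in $[0,1]$. By (19) and Markov's inequality, it suffices to bound the probability that $F$ is bad.

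Condition on everything except the coins at the $\nu$ free indices in $[r,2r]$. Then $F$ is uniformly distributed on a family of $2^\nu$ functions, indexed by binary words. In this range $\phi_{j+1}/\phi_j\le e^{-\mu(r-1)}$ on $[0,1]$. So if two words first disagree at $j$, the difference $G$ of their functions satisfies $|G|\asymp\phi_j$ and $|G'|\le Cr\phi_j$ on $[0,1]$.

Fix a bad $F$. Suppose that another bad function first disagrees with it at $j$, and let $z_j$ be a point where that function and its derivative are small. Since $e^{-3\mu r^2}=o(\phi_j)$, we obtain
$$\log|F(z_j)|=-\mu j^2/2+O(r),\qquad |F'(z_j)|\le C_1r|F(z_j)|. \tag{20}$$

Choose $\Lambda\in\{C_1r+1,C_1r+3\}$ at distance at least $1$ from $|F'(0)/F(0)|$. By (4), each of $\Lambda F\pm F'$ has $O(s)$ zeros in $[0,1)$. Hence the set $\{z\in[0,1]:|F'|<\Lambda|F|\}$ has $O(s)$ components. It contains every $z_j$, and on each component $\log|F|$ varies by at most $\Lambda=O(r)$. The numbers $\mu j^2/2$ are at least $\mu r$ apart. So (20) can hold for only $O(s)$ values of $j$.

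Thus, in the binary tree of bad words, every path from the root branches $O(s)$ times. There are therefore at most $2^{Cs}$ bad words. The probability that $F$ is bad is at most $2^{Cs}\,\mathbb E2^{-\nu}\le2^{C\sqrt r}q^r$. ∎

Lemma 4 and (19) apply to every $F_i^\pm$ when $r\le n/4$. By (4), (19) and $Z\le n$, we have $Z(F_i^\pm)=O_*(1)$. Deleting the terms with $|j|>3r$ changes $F_i^\pm$ by a function whose norm has mean $O(e^{-4\mu r^2})$. So Lemma 4 and (5) give condition (ii) of Lemma 3, with single coefficients as blocks.

Restrict to $\log n\le i\le n-\log n$, extending the end blocks. Consecutive pieces then converge jointly in law to the stationary sequence
$$\Theta_l^\pm=\sum_{j\in\mathbb Z}(\pm1)^j\xi_{l+j}\phi_j,$$
built from a two-sided i.i.d. sequence. Lemma 4 gives $\omega(\Theta_l^\pm)>0$ almost surely, so (5) gives condition (iii).

The omitted pieces contribute $O_*(\log n)$. The ranges $t\le0$ and $t\ge\mu n$ contribute $O_*(1)$, by Lemma 1 with $b_j=e^{j-\mu j^2/2}$ and $w=1$. Lemma 3 and the Borel–Cantelli lemma now give Theorem 1(d), with
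$$\Phi=\mathbb E\big[Z(\Theta_0^+)+Z(\Theta_0^-)\big].$$
Since $\kappa_k=\mu$, positivity of $\Phi$ follows from the lower bound in (3), whose proof uses only (1). ∎

The constant $\Phi$ is not universal. Take $\mu=2$. For random signs every index is dominant, since $2\sum_{j\ge1}e^{-j^2}<1$. So $\Phi=1$ and $v=0$. For Gaussian $\xi$, the zeros of $f^\pm$ have density $\pi^{-1}\sqrt{H''/2}$ by [5], where
$$H(t)=\tfrac12\log\sum_{k=0}^n\sigma_k^2e^{2kt},\qquad H''\ge0,\qquad \int_{\mathbb R}H''=n. \tag{21}$$
The Cauchy–Schwarz inequality on $[0,2n]$ then gives $\Phi\le2/\pi$.

## 7. A general criterion for the transition

We now prove Theorem 2. Its last assertion follows from (17), so it remains to prove (3) and its refinement for bounded densities.

Write $L=L_n$. This is the measure of $\bigcup_k[\tau_k,\tau_k+1]$. Let $H$ be as in (21), and let
$$H_0(t)=\max_k(\log\sigma_k+kt)\le H(t).$$
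As a distribution, $H_0''=\sum_{k=1}^n\delta_{\tau_k}$. For $b>0$, concavity of $h$ gives
$$\sigma_ke^{kt-H_0(t)}\le\begin{cases}e^{-b(k-j+1)},&k\ge j,\ t\le\tau_j-b,\\ e^{-b(j-k)},&k<j,\ t\ge\tau_j+b.\end{cases} \tag{22}$$

**The lower bound.** Let $S=\sum c_k\xi_k$ with real $c_k$ and $\sum c_k^2=1$. Symmetrization, Khintchine's inequality and convexity of the Euclidean norm give
$$\mathbb E|S|\ge c\,\mathbb E\Big(\sum c_k^2\xi_k^2\Big)^{1/2}\ge c\,\mathbb E|\xi|.$$
Since $\mathbb ES=0$ and $\mathbb ES^2=1$, there is $\eta>0$, depending only on the law of $\xi$, such that $\mathbb P(S\ge\eta)\ge\eta$ and $\mathbb P(S\le-\eta)\ge\eta$.

Let $b\ge2$. By (22), the value of $e^{-H}f^+$ at $\tau_j-b$ differs by at most $2e^{-b}$ in $L^2$ from its part with $k<j$. Likewise, its value at $\tau_j+b$ differs by at most $2e^{-b}$ from its part with $k\ge j$. These two parts are independent, and each has variance at least $\frac14$. So $f^+$ changes sign in $[\tau_j-b,\tau_j+b]$ with probability at least $\eta^2-32e^{-2b}/\eta^2$.

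Fix $b$ so that this exceeds $\eta^2/2$. A maximal $3b$-separated subset of $\{\tau_j\}$ has at least $L/(6b+1)$ points, and the corresponding intervals are disjoint. Hence $\mathbb EN_n\ge cL$.

**The upper bound.** We use the classical comparison of the zeros with the Laplacian of a radial potential. On the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, let $\mathcal Z$ be the counting measure of the $n$ zeros of $P_n(e^{t+i\vartheta})$. Put $u=\log|P_n(e^{t+i\vartheta})|-H(t)$. For smooth compactly supported $G$, Green's formula gives
$$\int G\,d\mathcal Z=\iint\big(GH''+u\,\Delta G\big)\,dt\,\frac{d\vartheta}{2\pi}. \tag{23}$$
By the Appendix, for every $t$ and every set $\mathcal A$ of angles with normalized measure at most $\delta\le1$,
$$\mathbb E\int_{\mathcal A}|u|\,\frac{d\vartheta}{2\pi}\le C\delta\log^2(e/\delta). \tag{24}$$

Choose a smooth $\chi(t)\in[0,1]$ with $|\chi''|\le C$, equal to $1$ within distance $1$ of the set $\{\tau_j\}$ and to $0$ beyond distance $3$. Its support has measure at most $6L$. Wherever $\chi''\ne0$, (22) gives $0\le H-H_0\le C$. Therefore
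$$\int\chi H''=n+\int\chi''(H-H_0)=n+O(L).$$
Now (23) with $G=\chi$, and (24) with $\delta=1$, give $\mathbb E\int(1-\chi)\,d\mathcal Z\le CL$.

Next choose a smooth $\psi(\vartheta)\in[0,1]$ that equals $1$ at $0$ and $\pi$, is supported within distance $\delta$ of these points, and satisfies $|\psi''|\le C\delta^{-2}$. Then
$$N_n\le\int\chi\psi\,d\mathcal Z+\int(1-\chi)\,d\mathcal Z .$$
Applying (23) and (24) to $G=\chi\psi$ gives
$$\mathbb EN_n\le C\delta n+CL\delta^{-1}\log^2(e/\delta).$$
The choice $\delta=\frac12\sqrt{L/n}\,\log(en/L)\le1$ proves (3).

Finally, suppose that $\xi$ has a density bounded by $C_0$. Then every real combination $\sum c_k\xi_k$ with $\sum c_k^2=1$ has density at most $\sqrt2C_0$ [16]. The real or the imaginary part of $e^{-H}P_n$ has variance at least $\frac12$, so $\mathbb E|u|\le C$ at every point. Thus (24) holds without its logarithm, and we take $\delta=\sqrt{L/n}$. ∎

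## 8. Conclusion

Under (1) and a logarithmic moment condition, whether the roots condense depends only on the Newton polygon of the weights, through $L_n/n$. For $\sigma_k^2=e^{-k^\alpha}$ this places the transition at $\alpha=2$. In the three open phases, the leading term of $\mathbb EN_n$ is the same for all laws satisfying (1). The law does affect the fraction $\Phi$ in the critical family, and the number of non-real roots above the transition.

We leave open whether the logarithm in (3) can be removed for discrete laws, and for which laws and values of $\mu$ the critical variance $v$ vanishes.

## Appendix. A logarithmic estimate

The following lemma gives (24). For random signs, estimates of this type are due to Nazarov, Nishry and Sodin [14]. Turán's lemma is used to control small values there and in [18].

**Lemma 5.** *Assume (1) and $\mathbb E|\log|\xi||<\infty$. Let $T(\vartheta)=\sum_{k=0}^nc_k\xi_ke^{ik\vartheta}$, with real $c_k$ and $\sum c_k^2=1$. If $\mathcal A$ has normalized measure at most $\delta\le1$, then $\mathbb E\int_{\mathcal A}|\log|T||\le C\delta\log^2(e/\delta)$, where $C$ depends only on the law of $\xi$.*

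*Proof.* All integrals over angles use normalized measure. We need the Turán–Nazarov inequality [13]. It states that a nonzero trigonometric polynomial $Q$ with at most $m$ terms, with coefficients $b_j$, satisfies
$$\big|\{\vartheta:|Q(\vartheta)|\le\epsilon\max|b_j|\}\big|\le C\epsilon^{1/m}\qquad(0<\epsilon<1), \tag{25}$$
where $C$ is absolute.

Since $\mathbb E\log_+|T|\le1$, only small values matter. For large $s$, put $p(\vartheta)=\mathbb P(|T(\vartheta)|\le e^{-s})$ and $m=\lceil\sqrt s\rceil$. Split $T=T_1+T_2$, where $T_1$ contains the $m$ terms with the largest $|c_k|$, or all terms if there are fewer. Put $\rho^2=\mathbb E|T_2|^2$. There are three cases.

*Some term of $T_2$ has $|c_k|\ge e^{-s/2}$.* Then all $m$ terms of $T_1$ do. For an independent copy $\widetilde T_1$ of $T_1$, conditioning on $T_2$ gives $p^2\le\mathbb P(|T_1-\widetilde T_1|\le2e^{-s})$. Outside an event of probability $e^{-cm}$, some coefficient of $T_1-\widetilde T_1$ has modulus at least $d_1e^{-s/2}$. So (25) gives $\int p^2\le Ce^{-c\sqrt s}$.

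*All terms of $T_2$ have $|c_k|<e^{-s/2}$, and $\rho\ge e^{-s/4}$.* The real or the imaginary part of $T_2(\vartheta)$ has variance at least $\rho^2/2$. Its characteristic function has modulus at most $e^{-\rho^2u^2/8}$ for $|u|\le u_0e^{s/2}$. Esseen's inequality gives $p\le Ce^{-s/4}$.

*$\rho<e^{-s/4}$.* Then $\mathbb P(|T_2|>e^{-s/8})\le e^{-s/4}$, and some term of $T_1$ has $|c_k|\ge(2m)^{-1/2}$. Unless $|\xi_k|\le e^{-s/16}$, (25) shows that the set $\{|T_1|\le2e^{-s/8}\}$ has measure at most $Ce^{-c\sqrt s}$.

In every case,
$$\int_{\mathcal A}p\le\min(\delta,Ce^{-c\sqrt s})+\delta\,\mathbb P(|\xi|\le e^{-s/16}).$$
Integrating over $s$ proves the lemma. ∎
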